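# Solving Linear Inverse Problems with a Projection Oracle: The Exact Phase Transition for Nonconvex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for compressive sensing with generative priors often access the prior only by projecting onto it. For a convex prior, the number of Gaussian measurements they need is the statistical dimension $\Delta$. For nonconvex priors, the best general guarantee loses a factor of 32, and no matching lower bound was known. We show that the exact threshold over all closed sets in $\mathbb R^n$ is $2\Delta-\Delta^2/n$, at every undersampling ratio. Above it, an algorithm that makes polynomially many projections converges linearly and is stable under noise and representation error. Below it, there are generators for which every algorithm needs a number of queries exponential in $\Delta$, even with adaptive measurements and access to the Bayes-optimal denoiser.

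## 1. Introduction

### 1.1 Motivation

A linear inverse problem asks for a signal $x^*\in\mathbb R^n$ given observations
$$y=Ax^*+e, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $e$ is noise. When $m<n$, one assumes that $x^*$ lies in or near a known set $\mathcal S$. Bora et al. [2] took $\mathcal S$ to be the range of a generator $G:\mathbb R^k\to\mathbb R^n$.

Shah and Hegde [1] proposed to solve this problem by projected gradient descent (PGD). Their analysis treats projection onto $\mathcal S$ as a subroutine, and so separates the difficulty of the prior from that of the inverse problem. This raises a basic question: *how many measurements does it take for the ability to project onto a prior to imply the ability to recover from it?*

For convex $\mathcal S$ and Gaussian $A$, the answer is known. There is a phase transition at the statistical dimension $\Delta$ of the tangent cone at $x^*$ [3, 4], and PGD attains it [5].

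The range of a generator is far from convex. For general sets, the best guarantee we know is that of Oymak, Recht and Soltanolkotabi [5]. It requires about $32W^2$ measurements, where $W$ is the Gaussian width of the cone generated by $\mathcal S-x^*$, intersected with the unit ball. It gives no compression once $W^2\ge n/32$, and it leaves open whether nonconvexity has any unavoidable cost.

### 1.2 Our Contributions

We determine this cost. The statistical dimension has a natural extension to all closed sets (Definition 2.1), which satisfies $\Delta\le W^2+1$. The threshold is
$$m_*(\Delta)=2\Delta-\frac{\Delta^2}{n},\qquad\text{that is,}\qquad 1-\frac{m_*}{n}=\Big(1-\frac{\Delta}{n}\Big)^2. \tag{1.2}$$
Thus dropping convexity squares the fraction of measurements that can be saved.

**Above the threshold.** For every closed set, $(1+\varepsilon)m_*$ Gaussian measurements and polynomially many projections suffice for stable recovery (Theorem 2.6). The projections may be slightly inexact. In particular, efficient compression is possible whenever $\Delta/n$ is bounded away from one. The main new ingredient is a denoiser, built from projections, whose risk at noise level $\sigma$ is at most $m_*\sigma^2$, up to a factor arbitrarily close to one (Theorem 2.3).

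**Below the threshold.** With $(1-\varepsilon)m_*$ measurements, there are Lipschitz generators for which every algorithm needs $e^{\Omega(\Delta)}$ queries (Theorem 2.7). The algorithm may choose its measurements adaptively, and may use the denoisers on which diffusion models rely. These instances are well posed once $m\ge(1+\varepsilon)\Delta$, so the obstruction is computational. For projection and generator queries, the hard instance can be a ReLU network of polynomial size (Proposition 3.2).

### 1.3 Related Work

Earlier work falls into three groups. The first analyzes PGD on nonconvex sets under restricted isometry conditions [1, 6, 7, 8] or Gaussian measurements [5]. Golbabaee and Davies [8] also treat inexact projections. Traonmilin et al. [9] study optimality within a class of generalized PGD methods. Our lower bound concerns all algorithms with oracle access.

The second group proves lower bounds for generative priors. The bounds in [10, 11] are information-theoretic and hold up to constant factors. Lei et al. [12] show that inverting a generator is NP-hard. Gupta et al. [13] show that posterior sampling is cryptographically hard for a particular measurement operator. We grant the projection and ask what difficulty remains.

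The third group connects sensing with denoising [14, 15, 16]. State evolution for approximate message passing turns a Lipschitz denoiser into an asymptotic recovery guarantee [17]. This principle is not new here. We prove a finite-sample version using Bolthausen's conditioning method [18], in the spirit of [19].

Our denoiser also has known ingredients. Its building block is Q-aggregation [20], which is closely related to Lasry–Lions regularization [21]. Its analysis adapts the Hamilton–Jacobi interpolation used for transport inequalities [22]. The hard instance is based on Shannon's random spherical code [24].

## 2. Algorithm and Main Results

### 2.1 Setup

Let $\mathcal S\subseteq\mathbb R^n$ be nonempty and closed. The matrix $A$ has independent $N(0,1)$ entries, and $e=\nu_0\xi$ with $\xi\sim N(0,I_m)$ independent of $A$. The signal $x^*$ is fixed. We know numbers $R>0$ and $\nu\ge0$ such that
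$$\|x^*\|\le R,\qquad \nu_0\le\nu,\qquad \|x^*-x^\circ\|\le\nu\ \text{ for some fixed }x^\circ\in\mathcal S. \tag{2.1}$$

A *$\gamma$-accurate projection oracle* maps $v$ to a point $\mathcal P(v)\in\mathcal S$ with
$$\|v-\mathcal P(v)\|^2\le(1+\gamma)\operatorname{dist}^2(v,\mathcal S).$$
Its answers may depend on earlier queries, but not otherwise on $A$ or $e$.

Norms are Euclidean for vectors and spectral for matrices. The symbols $g,g',g_t'$ denote independent $N(0,I_n)$ vectors. Constants $c,C>0$ depend only on the slack $\varepsilon\in(0,1/2]$. We use standard concentration inequalities and Dudley's bound as given in [25].

### 2.2 Algorithm

Assume $m\le n$, and set
$$\eta=\frac{\varepsilon}{40},\qquad a=\sqrt{1-\frac{m}{(1+\varepsilon)n}}.$$
Split the measurements into $(A_1,y_1)$ and $(A_2,y_2)$, with $m_1=m-m_2$ and $m_2=\lceil\eta m\rceil$ rows respectively. Like PGD, the algorithm alternates a gradient step with a step that enforces the prior.

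> **Algorithm 1.** Inputs: $y,A,\mathcal P,\varepsilon,R,\nu,T$.
>
> 1. Draw $x_0$ uniformly from the ball of radius $R$. Set $r_0=2R+\nu$.
> 2. For $t=0,\dots,T-1$:
>    - Set $\sigma_t=(1+\eta)r_t/\sqrt{m_1}$.
>    - Compute $w_t$ by (2.2).
>    - Set $x_{t+1}=\widehat{\mathcal D}_{\sigma_t}(w_t)$, as defined in Section 2.4.
>    - Set $r_{t+1}=(1-\varepsilon/10)r_t+82\nu/\varepsilon$.
> 3. Return $x_T$.

### 2.3 Gradient Descent Update

For $j=1,2$, take the QR factorization, with positive diagonal, of the residual matrix
$$[\,y_j-A_jx_0,\ \dots,\ y_j-A_jx_t\,].$$
Let $U_t$ be the orthonormal factor for $j=1$. Let $\widehat\alpha_t$ be the last column of the triangular factor for $j=2$, divided by $\sqrt{m_2}$. The update is
$$w_t=x_t+\frac{A_1^TU_t\widehat\alpha_t}{\sqrt{m_1}}+\Big(\sigma_t^2-\frac{\|\widehat\alpha_t\|^2}{m_1}\Big)_+^{1/2}g_t'. \tag{2.2}$$

If both factors came from the first batch, the middle term would be the usual gradient step. Taking the coefficients from the second batch removes the bias caused by reusing $A_1$, so that $w_t$ behaves like $x^*+\sigma_tg$.

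### 2.4 Projection Step

Write $f(v)=\operatorname{dist}^2(v,\mathcal S)$. The function
$$\psi(v)=\tfrac12\big(\|v\|^2-f(v)\big)=\max_{p\in\mathcal S}\big(\langle v,p\rangle-\tfrac12\|p\|^2\big)$$
is convex, and $\partial\psi(v)$ is the convex hull of the points of $\mathcal S$ nearest to $v$. For $0<\theta<1$, let
$$\phi_\theta(w)=\max_v\Big(f(v)-\frac{\|v-w\|^2}{\theta}\Big).$$
The objective is strongly concave. Its unique maximizer $v$ is characterized by
$$w=(1-\theta)v+\theta q,\qquad q\in\partial\psi(v). \tag{2.3}$$
We call $Q_\theta(w):=q$ the *relaxed projection* of $w$.

The denoiser averages relaxed projections of noisier copies of its input. For $0\le\ell\le1-\eta$, put
$$\theta_\ell=\frac{1-\ell}{1+a},\qquad \rho_\ell^2=\ell^2+\frac{2\ell}{a},\qquad \kappa_\ell=\frac{a(1+a\ell)}{a+\ell}\in(0,1].$$
Let $\mu$ be the measure on $[0,1-\eta]$ consisting of an atom of mass $1/a$ at zero and the density $(1+a)/(a^2(1+a\ell)^2)$. Draw $\ell$ from the normalization of $\mu$, and define
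$$\mathcal D_\sigma(w)=\mathbb E_{\ell,g'}\Big[(1-\kappa_\ell)\,w+\kappa_\ell\,Q_{\theta_\ell}(w+\sigma\rho_\ell g')\Big]. \tag{2.4}$$

To approximate $Q_\theta(w)$, start from $q=w$ and repeat
$$q\leftarrow(1-\gamma)q+\gamma\,\mathcal P\Big(\frac{w-\theta q}{1-\theta}\Big) \tag{2.5}$$
for $\lceil\gamma^{-1}\log(1/\gamma)\rceil$ steps. The implemented denoiser $\widehat{\mathcal D}_\sigma$ averages $Cn^3$ independent samples of the bracket in (2.4), each computed by (2.5). It then adds a uniform random vector from the ball of radius $\sigma$. This last step only serves to keep the QR factorizations nondegenerate.

### 2.5 Analysis

**Definition 2.1.** For $x^\circ\in\mathcal S$ and $s>0$, let
$$\Delta(s)=n-s^{-2}\,\mathbb E\operatorname{dist}^2(x^\circ+sg,\mathcal S)\in[0,n].$$
The *statistical dimension* of $\mathcal S$ at $x^\circ$ is $\Delta(\mathcal S,x^\circ)=\sup_{s>0}\Delta(s)$.

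Let $\mathcal K$ be the closure of $\{t(p-x^\circ):t\ge0,\ p\in\mathcal S\}$. Then
$$\Delta(s)\le n-\mathbb E\operatorname{dist}^2(g,\mathcal K)=\mathbb E\Big(\sup_{u\in\mathcal K,\ \|u\|\le1}\langle g,u\rangle\Big)^2\le W^2+1. \tag{2.6}$$
For convex $\mathcal S$, the first inequality becomes an equality as $s\to0$, so the definition agrees with that of [3].

We begin with the relaxed projection. With $v,q$ as in (2.3), write
$$b_\theta(w)=\frac{v-w}{\theta}=\frac{w-q}{1-\theta}.$$

**Lemma 2.2.** Let $d=\operatorname{dist}(w,\mathcal S)$ and $K=29/(\theta(1-\theta)^2)$.

(a) The function $\phi_\theta(w)$ is $C^1$ in $(\theta,w)$, with $\nabla_w\phi_\theta=2b_\theta$ and $\partial_\theta\phi_\theta=\|b_\theta\|^2$.

(b) The map $Q_\theta$ is $(1/\theta)$-Lipschitz, and $\|w-Q_\theta(w)\|\le d$.

(c) If the oracle is $\gamma$-accurate and $K\gamma\le1$, then (2.5) returns a point within $d\sqrt{(K+1)\gamma}$ of $Q_\theta(w)$.

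*Proof.* Part (a) is the envelope theorem, since the maximizer is unique and continuous in $(\theta,w)$.

For (b), take two solutions of (2.3). Monotonicity of $\partial\psi$ gives $\langle v-v',q-q'\rangle\ge0$, so $\|w-w'\|\ge\theta\|q-q'\|$. Next,
$$\|v-q\|\le\operatorname{dist}(v,\mathcal S)\le d+\|v-w\|.$$
Since $w$ lies on the segment from $v$ to $q$, this gives $\|w-q\|\le d$.

For (c), let $(\bar v,\bar q)$ solve (2.3). Suppose the current iterate satisfies $\|q-\bar q\|\le d$, as the first one does by (b). Put $v=(w-\theta q)/(1-\theta)$ and $p=\mathcal P(v)$. Then $\|v-w\|\le2\theta d/(1-\theta)$, so
$$\sqrt{f(v)}\le\frac{2d}{1-\theta},\qquad \|p-\bar q\|\le\sqrt{2f(v)}+\|v-w\|+d\le\frac{5d}{1-\theta}.$$
Accuracy of the oracle and convexity of $\psi$ give
$$\langle p,v-\bar v\rangle\ge\psi(v)-\psi(\bar v)-\tfrac\gamma2f(v)\ge\langle\bar q,v-\bar v\rangle-\tfrac\gamma2f(v).$$
Since $v-\bar v=-\theta(q-\bar q)/(1-\theta)$, we obtain $\langle p-\bar q,q-\bar q\rangle\le\gamma f(v)/(2\theta)$. Expanding the square, the next iterate $q^+$ satisfies
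$$\|q^+-\bar q\|^2\le(1-\gamma)\|q-\bar q\|^2+K\gamma^2d^2.$$
This preserves the bound $d$. After $j$ steps the squared error is at most $((1-\gamma)^j+K\gamma)d^2$. ∎

The next theorem is the source of formula (1.2). Note that $(1-a^2)n=m_*(\Delta)$ when $a=1-\Delta/n$.

**Theorem 2.3 (Denoising).** Let $a,\eta\in(0,1)$, $\sigma>0$ and $x^\circ\in\mathcal S$. Suppose $\Delta(s)\le(1-a)n$ for all $s\ge\sigma$. Then $\mathcal D_\sigma$ is $(2/\eta)$-Lipschitz, and
$$\mathbb E\|\mathcal D_\sigma(x^\circ+\sigma g)-x^\circ\|^2\le(1+\eta)(1-a^2)\,n\sigma^2.$$

*Proof.* The Lipschitz bound follows from Lemma 2.2(b) and $\theta_\ell\ge\eta/2$. For the risk, translate and rescale so that $x^\circ=0$ and $\sigma=1$. Define
$$\lambda_\ell=\ell+\frac1a,\qquad w_\ell=g+\rho_\ell g',\qquad \beta_\ell=\frac{b_{\theta_\ell}}{1+a},\qquad \bar\beta_\ell=\mathbb E[\beta_\ell(w_\ell)\mid g],$$
so that $\rho_\ell^2=\lambda_\ell^2-a^{-2}$. Also put
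$$d_\ell=\tfrac1n\mathbb E\operatorname{div}\beta_\ell(w_\ell),\qquad B_\ell=\tfrac1n\mathbb E\|\beta_\ell(w_\ell)\|^2,\qquad \bar B_\ell=\tfrac1n\mathbb E\|\bar\beta_\ell\|^2.$$

We track the quantity
$$H(\ell)=\tfrac1n\mathbb E\,\phi_{\theta_\ell}(w_\ell).$$
The idea is that $H$ grows slowly wherever the $\ell$-th component of the denoiser has large risk, while the hypothesis forces its final value to be large.

*Step 1: the risk of one component.* Since $(1+a)(1-\theta_\ell)=a+\ell$, averaging the bracket in (2.4) over $g'$ at $w=g$ gives $g-a^2\lambda_\ell\bar\beta_\ell$. By Stein's identity, its normalized excess risk is
$$X_\ell:=\tfrac1n\mathbb E\|g-a^2\lambda_\ell\bar\beta_\ell\|^2-(1-a^2)=a^2-2a^2\lambda_\ell d_\ell+a^4\lambda_\ell^2\bar B_\ell. \tag{2.7}$$

*Step 2: the initial value.* At $\ell=0$, the maximizer defining $\phi_{\theta_0}(g)$ is $v=g+\beta_0(g)$. Since $0\in\mathcal S$, we have $f(v)\le\|v\|^2$. Hence
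$$\phi_{\theta_0}(g)\le\|g+\beta_0(g)\|^2-(1+a)\|\beta_0(g)\|^2.$$
Taking expectations, and using (2.7) with $\bar B_0=B_0$, gives
$$H(0)\le1+2d_0-aB_0=1+a-\frac{X_0}{a}. \tag{2.8}$$

*Step 3: the derivative.* The vector $w_\ell$ has the law of $s_\ell g$, where $s_\ell^2=1+\rho_\ell^2$ and $s_\ell s_\ell'=\lambda_\ell$. By Lemma 2.2(b), $\|b_\theta(w)\|\le\|w\|/(1-\theta)$, so we may differentiate under the expectation. Lemma 2.2(a) and Stein's identity give
$$H'(\ell)=(1+a)(2\lambda_\ell d_\ell-B_\ell).$$
Stein's identity in $g'$ also gives $\mathbb E\langle g',\beta_\ell(w_\ell)-\bar\beta_\ell\rangle=n\rho_\ell d_\ell$. By Cauchy–Schwarz,
$$B_\ell-\bar B_\ell\ge\rho_\ell^2d_\ell^2\ge\rho_\ell^2\Big(\frac{2d_\ell}{\lambda_\ell}-\frac1{\lambda_\ell^2}\Big).$$
Substituting $\rho_\ell^2=\lambda_\ell^2-a^{-2}$ yields
$$\frac{H'(\ell)}{1+a}\le1-\frac{1}{a^2\lambda_\ell^2}+\frac{2d_\ell}{a^2\lambda_\ell}-\bar B_\ell=1-\frac{X_\ell}{a^4\lambda_\ell^2}.$$
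Let $L=1-\eta$. Integrating and adding (2.8), we obtain
$$H(L)\le(1+a)(1+L)-\int X_\ell\,d\mu(\ell). \tag{2.9}$$

*Step 4: the final value.* In the definition of $\phi_{\theta_L}(w_L)$, choose $v=w_L/(1-a\theta_L)$. This is a centered Gaussian vector of scale $s=s_L/(1-a\theta_L)\ge1$, so the hypothesis gives $\mathbb Ef(v)\ge ans^2$. Therefore
$$H(L)\ge\frac{as_L^2-a^2\theta_Ls_L^2}{(1-a\theta_L)^2}=\frac{as_L^2}{1-a\theta_L}=\frac{(1+a)(a+2L+aL^2)}{1+aL}.$$
The last expression equals
$$(1+a)(1+L)-\frac{(1-a^2)\eta}{1+aL}.$$

Comparing with (2.9) gives $\int X_\ell\,d\mu\le(1-a^2)\eta$. The total mass of $\mu$ is at least one, so the same bound holds for its normalization. Jensen's inequality in $\ell$ completes the proof. ∎

We next analyze the gradient step. To absorb the noise, write $[A,\xi]$ with row blocks $\widetilde A_1,\widetilde A_2$, and put
$$h_t=(x^*-x_t,\ \nu_0)\in\mathbb R^{n+1}.$$
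Then $y_j-A_jx_t=\widetilde A_jh_t$. Given the earlier iterates, each $x_t$ has a density, so $h_0,\dots,h_{T-1}$ are almost surely linearly independent when $T\le n$. Let $V=[v_0,\dots,v_{T-1}]$ be their Gram–Schmidt basis. Write $U=U_{T-1}=[u_0,\dots,u_{T-1}]$, and let $Z$ be the triangular factor of $\widetilde A_2V$.

**Lemma 2.4.** Fix $\tau>0$ depending only on $\varepsilon$, and let $1\le T\le cm$. On an extension of the probability space there is a standard Gaussian matrix $\Gamma\in\mathbb R^{(n+1)\times T}$, independent of the algorithm's internal randomness, such that
$$\|\widetilde A_1^TU-\sqrt{m_1}\,V-\Gamma\|\le\tau\sqrt{m_1},\qquad \|Z/\sqrt{m_2}-I\|\le\tau \tag{2.10}$$
with probability at least $1-Ce^{-cm}$.

*Proof.* Let $\mathcal F_t$ be generated by all the internal randomness and by the vectors $\widetilde A_1v_s$, $\widetilde A_1^Tu_s$ and $\widetilde A_2v_s$ for $s<t$. By (2.2), $x_0,\dots,x_t$ are $\mathcal F_t$-measurable, and hence so is $v_t$.

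Each of these observations is linear in the matrices and is chosen using only earlier observations. Let $\Pi_t$ project onto the orthogonal complement of $v_0,\dots,v_{t-1}$, and let $\Pi_t'$ do the same for $u_0,\dots,u_{t-1}$. By induction, given $\mathcal F_t$, the matrices $\Pi_t'\widetilde A_1\Pi_t$ and $\widetilde A_2\Pi_t$ are independent standard Gaussians on the corresponding subspaces.

The matrix $U$ is also the orthonormal factor of $\widetilde A_1V$. Hence $\Pi_t'\widetilde A_1v_t=\chi_tu_t$, where $\chi_t$ has the chi distribution with $m_1-t$ degrees of freedom. Also $\langle u_t,\widetilde A_1v_s\rangle=0$ for $s<t$. It follows that
$$\widetilde A_1^Tu_t=\chi_tv_t+\Pi_{t+1}\widetilde A_1^Tu_t.$$
Given $\mathcal F_t$ and $\widetilde A_1v_t$, the last term is standard Gaussian on the range of $\Pi_{t+1}$.

Let $N$ be an independent upper triangular matrix with standard Gaussian entries on and above the diagonal. Define column $t$ of $\Gamma$ as
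$$\Pi_{t+1}\widetilde A_1^Tu_t+\sum_{s\le t}N_{st}v_s.$$
This column is $N(0,I_{n+1})$ given $\mathcal F_t$ and the earlier columns. Thus $\Gamma$ has the required law, and
$$\widetilde A_1^TU=V\operatorname{diag}(\chi_t)+\Gamma-VN.$$
We have $\mathbb E\|N\|\le2\sqrt T$ and $|\mathbb E\chi_t-\sqrt{m_1}|\le\sqrt T+1$. Gaussian concentration now gives the first bound in (2.10).

Finally, $\widetilde A_2V$ is a standard Gaussian matrix. By the Bartlett decomposition, $Z$ has independent standard Gaussian entries above the diagonal, and its $t$-th diagonal entry is chi with $m_2-t$ degrees of freedom. The same estimates give the second bound. ∎

The coefficients $\widehat\alpha_t$ depend on $\Gamma$, so we need the denoising bound uniformly over a subspace. The following argument is due to Schechtman [23].

**Lemma 2.5.** Let $F:\mathbb R^n\to\mathbb R$ be $\Lambda$-Lipschitz, and let $M\in\mathbb R^{n\times j}$ be standard Gaussian. For an absolute constant $C_0$ and every $t>0$, with probability at least $1-e^{-t^2/2}$,
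$$\sup_{\|z\|=1}F(Mz)\le\mathbb EF(g)+\Lambda(C_0\sqrt j+t).$$

*Proof.* For distinct unit vectors $z,z'$, the vectors $M(z+z')$ and $M(z-z')/\|z-z'\|$ are independent. Given the first, $F(Mz)-F(Mz')$ is an odd, $\Lambda\|z-z'\|$-Lipschitz function of the second. It is therefore centered and sub-Gaussian with that parameter. Dudley's bound controls the expected supremum. The supremum is $\Lambda$-Lipschitz in $M$, which gives the tail bound. ∎

**Theorem 2.6 (Recovery above the threshold).** Assume (2.1). Let $\Delta\in[0,n]$ satisfy $\Delta(s)\le\Delta$ for all positive $s\ge\nu/\sqrt m$; for example, take $\Delta=\Delta(\mathcal S,x^\circ)$. Suppose that
$$(1+\varepsilon)\Big(2\Delta-\frac{\Delta^2}{n}\Big)\le m\le n,$$
and that the oracle is $\gamma$-accurate with $\gamma=cm/n$. Then, for $1\le T\le cm$, with probability at least $1-Ce^{-cm}$, Algorithm 1 satisfies
$$\|x_T-x^*\|\le2R\,(1-\varepsilon/10)^T+C\nu.$$
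Each iteration uses at most $Cn^5$ oracle calls and polynomially many arithmetic operations.

*Proof.* The assumptions give $\Delta\le(1-a)n$ and $a^2\ge\varepsilon/2$. Also $r_t\ge\nu$, so $\sigma_t\ge\nu/\sqrt m$, and Theorem 2.3 applies at every $\sigma_t$. Since $m\ge1/c$, we may assume that $m$ is large. Fix $\tau\le\eta$ with $4\tau+6\tau/\eta\le\varepsilon/10$.

*Accuracy of the implementation.* Suppose $\operatorname{dist}(w,\mathcal S)\le5\sigma\sqrt n$. By Lemma 2.2(b), the bracket in (2.4) lies within $5\sigma\sqrt n+2\sigma\rho_\ell\|g'\|$ of $w$, and $\rho_\ell^2\le3/a$. Its centered coordinates are therefore sub-Gaussian with parameter $C\sigma\sqrt n$. So an average of $Cn^3$ exact samples is within $\sigma$ of $\mathcal D_\sigma(w)$, except with probability $e^{-n}$.

The numbers $\theta_\ell$ and $1-\theta_\ell$ are bounded below in terms of $\varepsilon$. By Lemma 2.2(c), using (2.5) changes the average by at most $C\sigma\sqrt{\gamma n}$, again except with probability $e^{-n}$. For small enough $c$, we conclude that with probability at least $1-2e^{-n}$,
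$$\|\widehat{\mathcal D}_\sigma(w)-\mathcal D_\sigma(w)\|\le\tau\sigma\sqrt m. \tag{2.11}$$

*Uniform denoising.* Let $M_t$ consist of the first $n$ rows of $\Gamma$, with the column $g_t'$ appended. This is a standard Gaussian matrix, and $\sigma_t$ is deterministic. By Theorem 2.3 and Lemma 2.5, with probability at least $1-Ce^{-cm}$, every $t<T$ satisfies $\|M_t\|\le3\sqrt n$ and
$$\sup_{\|z\|=1}\|\mathcal D_{\sigma_t}(x^\circ+\sigma_tM_tz)-x^\circ\|\le\sigma_t\sqrt m\,\Big(\sqrt{\tfrac{1+\eta}{1+\varepsilon}}+\tau\Big). \tag{2.12}$$

*Induction.* Work on the events (2.10) and (2.12). We show that $\|h_t\|\le r_t$, which holds for $t=0$.

Pad coefficient vectors with zeros, and write $h_t=V\alpha_t$. Uniqueness of the QR factorization gives $\widehat\alpha_t=Z\alpha_t/\sqrt{m_2}$. Hence
$$\|\widehat\alpha_t-\alpha_t\|\le\tau r_t,\qquad \|\widehat\alpha_t\|\le(1+\tau)r_t\le\sigma_t\sqrt{m_1}.$$
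Substituting (2.10) into (2.2), we find a unit vector $z_t$ with
$$\|w_t-x^*-\sigma_tM_tz_t\|\le3\tau r_t.$$
In particular, $\|w_t-x^\circ\|\le5\sigma_t\sqrt n$. Since the denoiser uses fresh samples, (2.11) holds at $w_t$ except with probability $2e^{-n}$.

Because $m_1\ge(1-2\eta)m$ and $\eta=\varepsilon/40$, we have
$$\sigma_t\sqrt m\le2r_t,\qquad \sigma_t\sqrt{\tfrac{(1+\eta)m}{1+\varepsilon}}\le(1-\varepsilon/5)r_t.$$
Now combine (2.11), (2.12) and the Lipschitz bound:
$$\|h_{t+1}\|\le\|x_{t+1}-x^\circ\|+2\nu\le\Big(1-\frac\varepsilon5\Big)r_t+4\tau r_t+\frac2\eta(3\tau r_t+\nu)+2\nu\le r_{t+1}.$$
Solving the recursion for $r_t$ proves the theorem. ∎

**Remark (Higher accuracy).** For $\nu=0$ and $m\ge C\log n$, the limit on $T$ can be removed by restarting with the same measurements. A run of $\lfloor cm\rfloor$ iterations has error at most $qR$, where $q\le e^{-c'm}$. Restart with radius $\sqrt q\,R$ around the point $x_T+\sqrt q\,Rg/(3\sqrt n)$.

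Given $A$ and a successful past, this center is within total variation distance $3\sqrt{qn}$ of $x^*+\sqrt q\,Rg/(3\sqrt n)$. The latter is independent of $A$, and it lies within $\sqrt q\,R$ of $x^*$ except with probability $e^{-n}$. So the translated theorem applies again. Each run multiplies the radius by $\sqrt q$ and adds $e^{-\Omega(m)}$ to the failure probability.

We now show that the threshold cannot be lowered.

**Theorem 2.7 (Hardness below the threshold).** Let $n\ge2$, $C\log n\le\Delta\le n$ and $m\le(1-\varepsilon)m_*(\Delta)$. There is a random $10$-Lipschitz generator $G$ on the unit ball of $\mathbb R^k$, with $k\le C\Delta$, and a random unit vector $x^*$ in its range $\mathcal S$, with the following properties.

(i) With probability at least $1-n^{-2}$, $\Delta(\mathcal S,x^*)\le\Delta$.

(ii) Suppose an algorithm takes $m$ noiseless linear measurements of $x^*$, possibly adaptively. Suppose it accesses the prior through at most $e^{c\Delta}$ queries to $G$, its Jacobian, and an exact projection oracle. With probability at least $1-e^{-c\Delta}$, its output satisfies
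$$\|\widehat x-x^*\|^2\ge1-(1-\varepsilon/2)\,m_*/n\ge\varepsilon/2.$$

(iii) Given $G$, the signal is uniform on a finite subset of $\mathcal S$. Part (ii) still holds if the algorithm may also query the posterior-mean denoiser of this prior, at any input and Gaussian noise level, with adversarial error at most $e^{-c\Delta}$.

*Proof.* Put
$$\delta_j=(1-2^{-j}\varepsilon)\frac{m_*}{n}\quad(j=1,2,3),\qquad N=\Big\lfloor n^{-6}(1-\delta_3)^{-(n-2)/2}\Big\rfloor.$$
Then $\log N\le8\Delta/\varepsilon$. So for some $k\le C\Delta$ there are unit vectors $z_1,\dots,z_N\in\mathbb R^k$ with pairwise inner products at most $1/2$.

Draw independent uniform unit vectors $p_1,\dots,p_N,x^*\in\mathbb R^n$ and an independent uniform index $I$. Set $\widetilde p_I=x^*$, and $\widetilde p_i=p_i$ for $i\ne I$. Define
$$G(z)=\sum_{i=1}^N\big(10\langle z,z_i\rangle-9\big)_+\,\widetilde p_i.$$
The caps $\{\langle z,z_i\rangle\ge0.9\}$ of the unit ball are disjoint. Hence $G$ is $10$-Lipschitz, and $\mathcal S$ is the union of the segments $[0,\widetilde p_i]$. Given $G$, the signal is uniform on their tips.

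*Step 1: the statistical dimension.* Call $g$ *good* if every $p_i$ has squared projection at most $\delta_3$ on $\operatorname{span}(x^*,g)$. For a single $i$, this fails with probability $(1-\delta_3)^{(n-2)/2}$. By Markov's inequality, with probability at least $1-n^{-2}$ over the instance, $\mathbb P_g(g\text{ is not good})\le n^{-4}$.

Let $\zeta=\varepsilon/16$, $\omega=(1-\zeta)\Delta/n$ and $a'=1-\omega$. Then
$$\omega\big(1+(1-\zeta)a'\big)\ge(1-\zeta)^2m_*/n\ge\delta_3.$$
Take a good $g$, any $s>0$, and $w=x^*+sg$. For $0\le t\le1$,
$$\begin{aligned}
\|w-tp_i\|^2&\ge\|w\|^2-2t\sqrt{\delta_3}\,\|w\|+t^2\\
&\ge a'\|w\|^2+t^2(1-\delta_3/\omega)\\
&\ge a'\big(\|w\|^2-1+\zeta\big)\\
&\ge a's^2\big(\|g\|^2-\langle g,x^*\rangle^2/\zeta\big).
\end{aligned}$$
The squared distance from $w$ to $[0,x^*]$ is at least $s^2(\|g\|^2-\langle g,x^*\rangle^2)$, so it obeys the same bound. By Cauchy–Schwarz, $\mathbb E[\|g\|^2;\ g\text{ not good}]\le1$. Therefore
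$$\mathbb E_g\inf_{s>0}\frac{\operatorname{dist}^2(x^*+sg,\mathcal S)}{s^2}\ge a'n-\frac1\zeta-1\ge n-\Delta. \tag{2.13}$$
This proves (i).

*Step 2: every direction is close to many codewords.* Comparing a spherical cap with its flat base shows that, for a unit vector $u$,
$$\mathbb P\big(\langle u,p_i\rangle\ge\sqrt{\delta_2}\big)\ge\frac{(1-\delta_2)^{(n-1)/2}}{\sqrt{2\pi n}}.$$
We have $1-\delta_2\ge\varepsilon/4$ and $(1-\delta_2)/(1-\delta_3)\ge1+\varepsilon\Delta/(8n)$. Since $\Delta\ge C\log n$, the expected number of codewords in this cap is at least $4J$, for some $J=e^{c_1\Delta}\ge n^3$.

Take a net of the sphere with radius $(\sqrt{\delta_2}-\sqrt{\delta_1})/2$ and size at most $e^{Cn\log n}$. A Chernoff bound and a union bound show that, except with probability $e^{-n}$,
$$\text{every unit }u\text{ has at least }2J\text{ indices }i\text{ with }\langle u,p_i\rangle>\sqrt{\delta_1}. \tag{2.14}$$

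*Step 3: a simulated run.* Run the algorithm with true measurements of $x^*$, but answer all its queries using $p_1,\dots,p_N$ in place of the $\widetilde p_i$.

Let $u$ be the direction of a given projection query, denoising query, or the final output. Orthonormalize the measurement vectors used so far, followed by $u$. Complete the result to $m'=\lfloor(1-\varepsilon)m_*\rfloor+1$ orthonormal vectors. Each of these depends on $x^*$ only through the coordinates of $x^*$ along the preceding ones. By rotational invariance, the $m'$ coordinates are distributed as the first $m'$ coordinates of a uniform unit vector.

Since $n\delta_1\ge(1+\varepsilon/3)m'$, concentration of their squared norm gives
$$\mathbb P\big(\langle u,x^*\rangle^2>\delta_1\big)\le e^{-c_2\Delta}. \tag{2.15}$$

Say that a generator query *touches* $i$ if it lies in the $i$-th cap. A projection query touches the index of the segment returned, with ties broken by index. A denoising query touches all indices with posterior weight above $J^{-1/2}$. Each query touches at most $\sqrt J$ indices. The simulated run is independent of $I$, so each query touches $I$ with probability at most $\sqrt J/N\le J^{-1/2}$.

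*Step 4: the simulated answers are valid.* For small enough $c$, with probability at least $1-e^{-c\Delta}$, (2.14) holds, no query touches $I$, and the event in (2.15) never occurs. Work on this event.

Generator and Jacobian answers are then correct for $G$. For every nonzero projection or denoising query $w$, at least $J$ codewords other than $p_I$ have a larger inner product with $w$ than $x^*$ does. So the projection answers are correct too.

Posterior weights are proportional to $\exp(\langle w,\cdot\rangle/\sigma^2)$. Thus $x^*$ has true weight at most $1/J$ at every noise level, while $p_I$ has simulated weight at most $J^{-1/2}$. The two posterior means differ by at most $4J^{-1/2}\le e^{-c\Delta}$. The same conclusions are immediate for $w=0$.

The simulated run is therefore a valid run on the true instance. Its output direction satisfies $\langle u,x^*\rangle^2\le\delta_1$, so $\|\widehat x-x^*\|^2\ge1-\delta_1$. ∎

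**Remark (The obstruction is computational).** The left side of (2.13) is $\mathbb E\operatorname{dist}^2(g,\mathcal K)$, so these instances have $W^2\le\Delta$. For $m\ge(1+\varepsilon)\Delta$, Gordon's theorem [26] then gives, with high probability,
$$\|A(p-x^*)\|\ge c\sqrt m\,\|p-x^*\|\qquad\text{for all }p\in\mathcal S.$$
This is the set-restricted eigenvalue condition of [1, 2] at $x^*$, with no additive slack. Exhaustive search therefore recovers $x^*$ stably between $(1+\varepsilon)\Delta$ and $(1-\varepsilon)m_*$, where Theorem 2.7 rules out efficient algorithms.

## 3. Models and Consequences

We now specialize both directions to ReLU networks.

**Corollary 3.1.** Let $G:\mathbb R^k\to\mathbb R^n$, with $k\le n$, be a ReLU network with $d$ layers, width at most $n$, and arbitrary weights and biases. At every point of its range,
$$\Delta(\mathcal S,x^\circ)\le\Big(\sqrt{k+1}+\sqrt{2kd\log(en/k)}\Big)^2+1.$$
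Hence, when $d\log(en/k)\to\infty$, Theorem 2.6 applies whenever $(1+\varepsilon)(4+o(1))\,kd\log(en/k)\le m\le n$.

*Proof.* As in [2], each layer divides each affine piece into at most $(en/k)^k$ pieces. So $\mathcal K$ lies in a union of $M\le(en/k)^{kd}$ subspaces of dimension at most $k+1$. The largest norm of a projection of $g$ onto these has mean at most $\sqrt{k+1}+\sqrt{2\log M}$ and variance at most one. Now apply (2.6). ∎

The generator in Theorem 2.7 has width exponential in $\Delta$. Our argument needs this only for part (iii).

**Proposition 3.2.** Parts (i) and (ii) of Theorem 2.7 also hold for a random ReLU network of constant depth and size $n^{C}$, with $k\le C\Delta$, whose latent domain is a product of three balls.

*Proof.* Split the coordinates into $K$ blocks with sizes between $B$ and $2B$, where $B=\lceil C_1n\log n/m_*\rceil$. In a block of size $n'$, draw
$$N'=\Big\lfloor n^{-7}(1-\delta_3)^{-(n'-2)/2}\Big\rfloor\le n^{C}$$
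uniform unit vectors. Let $\mathcal C$ be the cone of vectors in which every block is a nonnegative multiple of one of that block's codewords. For an independent uniform unit vector $x^*$, put
$$\mathcal S=\{p\in\mathcal C:\|p\|\le1\}\cup[0,x^*].$$

The estimate of Step 1, applied in each block, fails somewhere with probability at most $Kn^{-7}\le n^{-6}$. Otherwise, Cauchy–Schwarz across blocks gives $\langle w,p\rangle\le\sqrt{\delta_3}\,\|w\|$ for all $w\in\operatorname{span}(x^*,g)$ and all unit $p\in\mathcal C$. So (2.13) follows as before.

For large $C_1$, the argument of Step 2 applies in every block with $J=n^3$. Given a unit vector $u$, choose the best codeword in each block and scale it by the norm of that block of $u$. This gives a unit $p\in\mathcal C$ with $\langle u,p\rangle>\sqrt{\delta_1}$. By (2.15), projection queries can therefore be answered without the segment $[0,x^*]$.

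It remains to realize $\mathcal S$ as a range. The latent variables are $(z^{(1)},\dots,z^{(K)})$ in the unit ball of $\mathbb R^{2K}$, a vector $z'$ in the unit ball of $\mathbb R^{\lceil\Delta\rceil}$, and a gate $t\in[-1,1]$. For each block, take $N'$ equally spaced unit vectors $d_i\in\mathbb R^2$. Give the $i$-th codeword of block $j$ the coefficient
$$\min\Big\{t_+,\ \big(\langle z^{(j)},d_i\rangle-N'|\langle z^{(j)},d_i^\perp\rangle|\big)_+\Big\}.$$
At most one coefficient in each block is nonzero. It is at most $\|z^{(j)}\|$, with equality when $t=1$ and $z^{(j)}$ points along $d_i$.

Finally, give $x^*$ the coefficient $\min\{(-t)_+,\ (10\langle z',z^*\rangle-9)_+\}$, where $z^*$ is an independent uniform unit vector. This network has range $\mathcal S$. Simulate the algorithm with the $x^*$ term omitted. Each generator query then satisfies $\langle z',z^*\rangle\ge0.9$ with probability $e^{-\Omega(\Delta)}$, and Steps 3 and 4 finish the proof. ∎

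**Scope.** The threshold (1.2) is exact for the class of all closed sets with a given statistical dimension. Particular sets, including convex ones, can need fewer measurements. As in the convex theory, the recovery guarantee concerns a fixed signal. Both bounds are oracle results: we do not show how to compute the projection, and the lower bounds do not cover algorithms that read the network's weights. We have not optimized the polynomial in Theorem 2.6, and we report no experiments.
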